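# A Proximal Sliding Algorithm for Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from $\exp(-f_1-\dots-f_n)$, where each component is semi-smooth, may be non-convex, and has its own oracle. Existing proximal samplers for this class evaluate every component at the rate dictated by the roughest one. We show that this is unnecessary. Suppose the target satisfies a log-Sobolev inequality with constant $C$, and $f_j'$ has Hölder exponent $\alpha_j\in[0,1]$ and constant $L_j$. For fixed $n$, one algorithm reaches high accuracy in total variation while querying each $f_j$ only
$$\tilde O\big(1+C\,L_j^{2/(1+\alpha_j)}d^{\alpha_j/(1+\alpha_j)}\big)$$
times in expectation. The smoothness of the other components does not enter this bound, even logarithmically, and no warm start is needed. The bound is optimal up to logarithms for Lipschitz components, and for all components in any fixed dimension $d\ge2$. An analogous upper bound holds under a Poincaré inequality. The main new tool is a Metropolis filter whose acceptance probability is bounded from below.

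## 1 Introduction

Sampling from a density known up to normalization is a basic task in statistics and scientific computing. The potential is often a sum of terms with very different costs. A likelihood may be smooth but require solving a differential equation, while a learned prior may be cheap, non-smooth and non-convex. The running time then depends on how often each term is evaluated.

Liang and Chen (2023) developed a proximal sampler for such potentials. They consider $f=f_1+\dots+f_n$, where each $f_i$ is $L_i$-$\alpha_i$-*semi-smooth*:
$$\|f_i'(u)-f_i'(v)\|\le L_i\|u-v\|^{\alpha_i},\qquad \alpha_i\in[0,1].\tag{1}$$
Under a log-Sobolev inequality (LSI) with constant $C$, their method takes $\tilde O(C\sum_iL_i^{2/(1+\alpha_i)}d)$ iterations. Fan, Yuan and Chen (2023) improved this to $\tilde O(C(\sum_i\sqrt{\ell_i})^2)$, where
$$\ell_i=L_i^{2/(1+\alpha_i)}d^{\alpha_i/(1+\alpha_i)}.\tag{2}$$
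Both bounds have one term per component, yet every iteration evaluates all the components. We ask whether each component can be charged for its own term only. In convex optimization, this kind of separation is achieved by gradient sliding (Lan, 2016).

The natural approach is to run the proximal sampler with the large stepsize that a mild component allows, and to solve each subproblem by an inner sampler. Without convexity, there is no evident reason for the inner sampler to mix. For instance, a Gaussian weight can cut a thin hairpin-shaped ridge into two almost disconnected pieces. One can instead run a short inner chain and correct it by a Metropolis filter. Far from equilibrium, however, the rough components may push this chain uphill for the mild one, and the filter may reject almost every run.

We resolve this by putting a floor under the acceptance probability. The floor destroys reversibility. Nevertheless, up to a negligible error, the resulting kernel is a mixture of two parts. One is the move that would be made if the mild component were used in every inner step. The other preserves the target.

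Our contributions are as follows. i) We prove this mixture decomposition for general kernels (Proposition 3.3). ii) We use it to obtain a sampler that queries each $f_j$ only $\tilde O(1+C\ell_j)$ times under LSI, and we prove a corresponding bound under a Poincaré inequality (PI) (Theorem 4.6). The sampler needs no optimization subroutine. iii) We show that the factor $CL_j^{2/(1+\alpha_j)}$ cannot be improved beyond logarithms (Proposition 5.1).

**Table 1.** Queries to a single component $f_j$ under LSI, for fixed $n$ and $C\ell_j\ge1$.

| Source | Queries to $f_j$ | Assumption | Metric |
|---|---|---|---|
| Liang and Chen (2023) | $\tilde O(C\sum_iL_i^{2/(1+\alpha_i)}d)$ | semi-smooth | KL |
| Fan, Yuan and Chen (2023) | $\tilde O(C\sum_i\ell_i)$ | semi-smooth | TV |
| Guo et al. (2026) | $C\sum_iL_i$ times a subpolynomial factor | all terms smooth | TV |
| Liu and Chewi (2026) | $\tilde O(CL_j\sqrt d)$ | $f_j$ smooth; the rest convex, with a sampling oracle | TV |
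| this paper (Thm. 4.6) | $\tilde O(C\ell_j)$, for all $j$ at once | semi-smooth | TV |

**Related works:** The proximal sampler is due to Lee, Shen and Tian (2021), and Chen et al. (2022) analyzed it under LSI and PI. The closest result to ours is that of Liu and Chewi (2026), who separate a smooth or Lipschitz term from a *convex* remainder. For smooth potentials, the dimension factor has been reduced to $d^{1/5}$ (Chen, Chewi, Lu and Zhang, 2026) and to $d^{o(1)}$ (OpenAI, 2026; Guo et al., 2026). These bounds are better than ours when all components are smooth with comparable constants, but they scale with the largest constant. Sliding for Hölder classes in convex optimization is studied by Wu et al. (2026).

Our recursion with subchains of random length follows multilevel delayed acceptance (Lykkegaard et al., 2023), which builds on Liu (2001) and Christen and Fox (2005). Kutri and Scheichl (2026) point out that explicit mixing bounds have been lacking for such methods and study the question for gradient-free chains. For $n=1$, our proposal is the auxiliary-variable proposal of Titsias and Papaspiliopoulos (2018), also used by Liu and Chewi. Likelihood ratios are truncated in the rejection samplers of Fan, Yuan and Chen (2023) and Chen, Chewi, Daskalakis and Rakhlin (2026). Those analyses show that truncation is rare, whereas ours places no limit on how often the floor is active.

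## 2 Problem formulation and Background

The target distribution on $\mathbb R^d$ is
$$\nu\propto\exp(-g-f_1-\dots-f_n).$$
Each $f_i$ is locally Lipschitz. A query returns $(f_i(x),f_i'(x))$, where $f_i'$ is a Borel map equal to $\nabla f_i$ almost everywhere. We assume
$$\|f_i'(u)-f_i'(v)\|\le\sqrt{\ell_i}+\frac{\ell_i}{\sqrt d}\|u-v\|\qquad\forall u,v\in\mathbb R^d.\tag{3}$$
Condition (1) implies (3) with $\ell_i$ as in (2), because $L_it^{\alpha_i}=\sqrt{\ell_i}\,(t\sqrt{\ell_i/d})^{\alpha_i}$. A sum of functions satisfying (3) satisfies it with parameter $(\sum_i\sqrt{\ell_i})^2$.

We treat two cases together.

* **LSI:** $\operatorname{Ent}_\nu(u)\le\frac C2\,\mathbb E_\nu[\|\nabla u\|^2/u]$. Here $D$ denotes the KL divergence.
* **PI:** $\operatorname{Var}_\nu(u)\le C\,\mathbb E_\nu\|\nabla u\|^2$. Here $D$ denotes the $\chi^2$ divergence.

The test functions $u$ are locally Lipschitz and bounded away from $0$ and $\infty$. In both cases $D$ obeys the data processing inequality, and $\mathrm{TV}\le\sqrt D$. We are given an initial distribution $\rho_0$ and a finite bound $\bar D\ge D(\rho_0\|\nu)$. Since (3) remains true when $\ell_i$ increases, we may assume
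$$1/C\le\ell_1\le\dots\le\ell_n.$$

The *restricted Gaussian oracle* (RGO) for a function $F$ samples from the density proportional to $\exp(-F(x)-\|x-y\|^2/(2\eta))$. The *alternating sampling framework* (ASF) for $e^{-F}$ alternates between drawing $y\sim\mathcal N(x,\eta I)$ and drawing $x$ from the RGO. We call $y$ an *anchor*.

The term $g:\mathbb R^d\to\mathbb R$ is optional. We assume that $g+\frac{\ell_n}2\|\cdot\|^2$ is convex and that its RGO is available. The main case is $g=0$, where the RGO is a Gaussian draw.

For a kernel $P$, we write $P1(x)$ for the mass of $P(x,\cdot)$. All reference measures below have positive Lebesgue densities, so "almost everywhere" is unambiguous. Kernels obtained by lattice operations and Radon–Nikodym derivatives are taken jointly measurable in any anchors on which they depend. The letter $K$ denotes an absolute constant that may change between occurrences.

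Section 3 analyzes the filter, Section 4 presents the sampler and its complexity, and Section 5 gives the lower bound. Standard facts and postponed proofs are in the appendices.

## 3 A Metropolis filter with a floor

We need a notion of approximate reversibility that remains useful far from equilibrium. We allow two kinds of exceptional moves: those that are rare given their starting point, and those that are rare at stationarity given their endpoint. This is in the spirit of the forward–backward decomposition of Lyons and Zheng (1988).

For a measure $J$ on $\mathbb R^d\times\mathbb R^d$, let $J^\top$ be its image under the exchange of coordinates. The *flux* of a kernel $P$ under $\pi$ is $\pi\otimes P=\pi(dx)P(x,dx')$.

**Definition 3.1.** A nonnegative measure $N$ is *$\delta$-thin for $\pi$* if it is a sum of nonnegative measures $N_1+N_2$, where the first marginal of $N_1$ and the second marginal of $N_2$ are at most $\delta\pi$. A kernel with flux $J$ is *$\delta$-reversible for $\pi$* if $J\le J^\top+N$ for some $\delta$-thin $N$.

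Thinness is preserved under transposition and under passing to a smaller measure, and its parameter is additive. Writing $J=J\wedge J^\top+(J-J^\top)_+$ and disintegrating, we see that $P$ is $\delta$-reversible if and only if it splits into nonnegative kernels as
$$P=G+E_1+E_2,\qquad \pi\otimes G\text{ symmetric},\quad E_11\le\delta\text{ a.e.},\quad \pi E_2\le\delta\pi.\tag{4}$$
Symmetry gives $\pi G=(G1)\pi$.

**Lemma 3.2.** The following statements hold.

a) Let $P$ be a Markov kernel that is $\delta$-reversible for $\pi$. Let $m$ be geometric on $\{1,2,\dots\}$ with mean $\bar m$, where $\bar m\delta\le1/2$. Then $\mathbb E P^m$ is $2\bar m\delta$-reversible for $\pi$.

b) Let $\pi_y$ be the conditional law of $x$ under $\pi(dx)q(dy|x)$. If $M_y$ is $\delta$-reversible for $\pi_y$ for every $y$, then $\int q(dy|x)M_y(x,\cdot)$ is $\delta$-reversible for $\pi$.

*Proof.* a) Use (4) and put $F=G+E_2$. Then $F1\le1$ and $\pi F\le(1+\delta)\pi$. Telescoping twice gives
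$$P^m=G^m+\sum_{k=0}^{m-1}F^kE_1P^{m-1-k}+\sum_{k=0}^{m-1}G^kE_2F^{m-1-k}.$$
The first term has symmetric flux. The second has mass at most $m\delta$ almost everywhere. The third maps $\pi$ to at most $((1+\delta)^m-1)\pi$. The claim follows because
$$\mathbb E(1+\delta)^m-1=\frac{\bar m\delta}{1-(\bar m-1)\delta}\le2\bar m\delta.$$

b) Integrate the inequality of Definition 3.1 against the marginal law of $y$. The measures $\pi_y$ integrate to $\pi$. ∎

In the next proposition, $P$ is a kernel that we can afford to run, and $Q$ is the kernel that we would like to run.

**Proposition 3.3.** Let $\pi\propto e^{-\phi}\mu$ and $b>0$. Let $P$ and $Q$ be Markov kernels that are $\gamma$-reversible for $\mu$ and $\pi$, respectively. Suppose that, for all $x$ and all Borel sets $\Gamma$,
$$P(x,\Gamma)\le e^{b/2}Q(x,\Gamma)+\delta,\qquad Q(x,\Gamma)\le e^{b/2}P(x,\Gamma)+\delta.\tag{5}$$
Let $M$ propose $x'\sim P(x,\cdot)$, accept it with probability
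$$a(x,x')=\max\big\{e^{-b},\ \min\{1,e^{\phi(x)-\phi(x')}\}\big\},$$
and otherwise stay at $x$. Put $c=e^{-3b/2}$. Then:

a) $M$ is $(2\gamma+\delta)$-reversible for $\pi$;

b) there is a Markov kernel $R$ with $\pi R=\pi$ such that, for almost every $x$,
$$\mathrm{TV}\big(M(x,\cdot),\ cQ(x,\cdot)+(1-c)R(x,\cdot)\big)\le6\gamma+4\delta.$$

*Proof.* a) Shift $\phi$ so that $\pi=e^{-\phi}\mu$. Put $J_\mu=\mu\otimes P$, $J=\pi\otimes P$ and $J_Q=\pi\otimes Q$. The flux of $M$ is $F=aJ$ plus a measure on the diagonal, so it suffices to compare $F$ with $F^\top$.

Let $k(x,x')=\min\{e^{-\phi(x)},e^{-\phi(x')}\}$ and $\Omega=\{\phi(x')-\phi(x)\le b\}$. We have $F\ge kJ_\mu$ everywhere, with equality on $\Omega$. Take $N$ that is $\gamma$-thin for $\mu$ with $J_\mu\le J_\mu^\top+N$. On $\Omega$,
$$F=kJ_\mu\le kJ_\mu^\top+kN\le F^\top+kN.$$
The measure $kN$ is $\gamma$-thin for $\pi$, since $k$ is bounded by both $e^{-\phi(x)}$ and $e^{-\phi(x')}$.

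Outside $\Omega$, the floor is active and the reverse move is always accepted. Hence $F=e^{-b}J$ and $F^\top=J^\top$ there. By (5) and the assumption on $Q$,
$$J\le e^{b/2}J_Q+N',\qquad J_Q\le J_Q^\top+N_Q,\qquad J_Q^\top\le e^{b/2}J^\top+N''.$$
Here $N_Q$ is $\gamma$-thin, and the first marginal of $N'$ and the second marginal of $N''$ are at most $\delta\pi$. Chaining these inequalities gives $e^{-b}J\le J^\top+N'+N''+N_Q$. Therefore, everywhere,
$$F\le F^\top+kN+N_Q+(N'+N''),$$
which proves a).

b) By (5), $M(x,\Gamma)\ge e^{-b}P(x,\Gamma)\ge cQ(x,\Gamma)-\delta$. Thus $X=(M-cQ)_+$ satisfies
$$1-c\le X1\le1-c+\delta.$$
Let $J_M=\pi\otimes M$, and let $N_M$ be the thin measure from a). Since $J_Q^\top\le J_Q+N_Q^\top$,
$$\pi\otimes X=(J_M-cJ_Q)_+\le(J_M^\top-cJ_Q^\top)_++N_M+N_Q^\top.$$
So $X$ is $\beta$-reversible with $\beta=3\gamma+\delta$. Split $X=G+E_1+E_2$ as in (4) and set
$$R_0=\frac{G+E_2}{1-c+\delta+\beta}.$$
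Then $R_01\le1$ and $\pi R_0\le\pi$. Complete $R_0$ to a Markov kernel $R$ by sending the missing mass of each row to the normalization of $\pi-\pi R_0$. (If this measure is zero, almost no row has missing mass.) This gives $\pi R=\pi$.

Both $M$ and $cQ+(1-c)R$ dominate $(M\wedge cQ)+(1-c)R_0$. Almost everywhere, the mass of this kernel is at least
$$c-\delta+(1-c)\frac{1-c-\beta}{1-c+\delta+\beta}\ge1-2\delta-2\beta=1-6\gamma-4\delta.\qquad∎$$

## 4 Proximal sliding for non-convex composite potentials

Fix $\varepsilon\in(0,1/2]$ and a sufficiently large absolute constant $A\ge100$. The constants $K$ below do not depend on $A$. Set
$$B=\log\frac{2+\bar D}\varepsilon,\qquad\Theta=AnCB,\qquad\tau=\frac{\varepsilon}{4^{n+2}\Theta},$$
and, for $1\le j\le n$,
$$s_j=2\log\frac{An^2\ell_j}\tau,\qquad\eta_j=\frac1{An^2s_j^2\ell_j},\qquad r_j=5\sqrt{\eta_j(d+s_j)},\qquad\delta_j=\tau\eta_j.$$
Since $s_j\ge9$ and $\delta_j=e^{-s_j/2}/s_j^2$, we have
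$$\eta_n\le\dots\le\eta_1\le C\le\Theta,\qquad e^{-s_j}\le\delta_j\le4^{-n-2}\varepsilon.\tag{6}$$

For an anchor $y$, define a quadratic model, the linearization error, and a truncated version of that error:
$$h_{j,y}(x)=f_j(y)+\langle f_j'(y),x-y\rangle+\frac{\|x-y\|^2}{2\eta_j},$$
$$\Delta_{j,y}(x)=f_j(x)-f_j(y)-\langle f_j'(y),x-y\rangle,\qquad\phi_{j,y}=\Delta_{j,y}\circ\operatorname{proj}_{\mathbb B(y,r_j)}.$$

> **Algorithm 1** $\ \mathrm{Slide}(j,x,V)$
>
> 1. Draw $y\sim\mathcal N(x,\eta_jI)$ and set $W=V+h_{j,y}$.
> 2. If $j=n$, draw $x'$ from the density proportional to $e^{-W}$. Otherwise draw a geometric $m\ge1$ with mean $\eta_j/\eta_{j+1}$, set $x'=x$, and repeat $x'\leftarrow\mathrm{Slide}(j+1,x',W)$ a total of $m$ times.
> 3. Return $x'$ with probability $\max\{e^{-1/n},\min\{1,e^{\phi_{j,y}(x)-\phi_{j,y}(x')}\}\}$. Otherwise return $x$.

The sampler draws $x_0\sim\rho_0$, iterates $x_{t+1}=\mathrm{Slide}(1,x_t,g)$, and outputs $x_T$ for $T=\lceil\Theta/\eta_1\rceil$.

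A call at level $j$ queries $f_j$ three times, and its subcalls never query $f_j$. We call step 2 at level $n$ a *base draw*. There $W$ is $g$ plus an isotropic quadratic, so a base draw is one call to the RGO for $g$.

For the analysis, we perturb the law of the anchor so that the truncation in $\phi_{j,y}$ causes no error. Define
$$w_j(x,y)=\mathcal N(y;x,\eta_jI)\,e^{\Delta_{j,y}(x)-\phi_{j,y}(x)},\qquad Z_j(x)=\int w_j(x,y)\,dy,\qquad q_j(y|x)=\frac{w_j(x,y)}{Z_j(x)}.$$
The following lemma is proved in Appendix B.

**Lemma 4.1.** For each $j$:

a) $\phi_{j,y}$ is bounded and $2\sqrt{\ell_j}$-Lipschitz;

b) $|Z_j(x)-1|\le\delta_j$ and $\mathrm{TV}(q_j(\cdot|x),\mathcal N(x,\eta_jI))\le2\delta_j$ for all $x$;

c) for almost every $x$, the vector $\xi_j=\nabla_x\log q_j(y|x)$ has mean zero under $q_j(\cdot|x)$, and $\mathbb E e^{\langle\theta,\xi_j\rangle}\le e^{K\|\theta\|^2/(2\eta_j)}$ for all $\theta\in\mathbb R^d$.

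The *modified algorithm* is Algorithm 1 with $y\sim q_j(\cdot|x)$ in step 1. Put
$$\tilde f_j=f_j-\log Z_j,\qquad\pi\propto\exp\Big(-g-\sum_j\tilde f_j\Big).$$
By (6), $\sum_j\delta_j\le\varepsilon/64$, so $\log(d\pi/d\nu)$ has oscillation at most $3\varepsilon/64$. By Fact A.3, $\pi$ satisfies the same functional inequality as $\nu$, with constant $2C$. Moreover,
$$\mathrm{TV}(\pi,\nu)\le\varepsilon/16,\qquad D(\rho_0\|\pi)\le2\bar D+1.\tag{7}$$
The definitions give the identity
$$e^{-\tilde f_j(x)}q_j(y|x)=\text{const}\cdot e^{-h_{j,y}(x)-\phi_{j,y}(x)}.\tag{8}$$

For $1\le j\le n+1$, let $\mathcal V_j$ be the set of functions
$$V=g+\sum_{i<j}(h_{i,y_i}+\theta_i\phi_{i,y_i}),\qquad y_i\in\mathbb R^d,\quad\theta_i\in\{0,1\},$$
and put $\pi_j^V\propto\exp(-V-\sum_{i\ge j}\tilde f_i)$. The algorithm itself only uses $\theta_i=0$. We call $V$ *complete* if every $\theta_i=1$. Define
$$\Pi_j(dx,dy_1,\dots,dy_j)=\pi(dx)\prod_{i\le j}q_i(dy_i|x),\qquad\Pi_0=\pi.$$
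By (8), for complete $V$ the measure $\pi_j^V$ is the conditional law of $x$ under $\Pi_{j-1}$. It is normalizable because the $q_i$ are bounded. The other $\pi_j^V$ are bounded perturbations of it.

For $V\in\mathcal V_j$, let $\mathsf S_j^V$ be the kernel of the modified $\mathrm{Slide}(j,\cdot,V)$. For $W\in\mathcal V_{j+1}$, let $P_j^W$ be the kernel of its step 2. The next lemma says that an entire inner run barely notices whether $\phi_{j,y}$ is present, however rough the other components are. Its proof uses the composition argument of Rényi differential privacy (Mironov, 2017).

**Lemma 4.2.** Let $V\in\mathcal V_j$, $W=V+h_{j,y}$ and $\phi=\phi_{j,y}$. Then $P=P_j^W$ and $Q=P_j^{W+\phi}$ satisfy (5) with $b=1/n$ and $\delta=\delta_j$.

*Proof.* In either run, a base draw has law $\mu\propto e^{-U-\psi}$, where $U=g+\sum_ih_{i,y_i}$ and $\psi$ is a sum of some of the $\phi_{i,y_i}$. The function $U$ is $1/(2\eta_n)$-strongly convex, and $\psi$ has Lipschitz constant at most $2n\sqrt{\ell_n}\le\eta_n^{-1/2}$.

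Let $\mu_0\propto e^{-U}$. Jensen's inequality gives $d\mu/d\mu_0\le e^{-(\psi-\mathbb E_{\mu_0}\psi)}$, so $\mathbb E_{\mu_0}(d\mu/d\mu_0)^2\le e^4$ by Fact A.2. By Cauchy–Schwarz and Fact A.2 again,
$$\mu\big(|\phi-\mathbb E_{\mu_0}\phi|>t\big)\le\sqrt2\,e^2\exp\big(-t^2/(32\ell_j\eta_n)\big).$$
After the same history, the base draw of the other run has law $\mu'\propto e^{\pm\phi}\mu$. Jensen's inequality and Fact A.1 give, for $p\ge1$,
$$\mathbb E_\mu(d\mu'/d\mu)^p\le\mathbb E_\mu e^{\pm p(\phi-\mathbb E_\mu\phi)}\le e^{Kp^2\ell_j\eta_n}.\tag{9}$$

Write $s=s_j$. The tree of subcalls is determined by geometric variables that do not depend on the states. A geometric sum of independent, identically distributed geometric variables is geometric. Hence the number of base draws is geometric with mean $\eta_j/\eta_n$, and it exceeds $3s\eta_j/\eta_n$ with probability at most $e^{1-3s}$. Condition on a tree for which it does not.

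Record all anchors, base draws and acceptance decisions. Given the past, anchors and decisions have the same law in both runs, since neither depends on the argument $V$ of a call. The likelihood ratio $\Lambda$ of the two records is therefore a product over base draws. Take $p=1+6ns\le7ns$. Applying (9) successively gives
$$\mathbb E\Lambda^p\le\exp(3Kp^2s\ell_j\eta_j)\le\exp(147Ks/A)\le e^s.$$
Under the run in the numerator of $\Lambda$, the event $\{\Lambda>e^{b/2}\}$ thus has probability at most $e^{-(p-1)b/2}e^s=e^{-2s}$. The endpoint $x'$ is a function of the record, and $e^{1-3s}+e^{-2s}\le\delta_j$. This proves one inequality in (5), and exchanging the runs proves the other. ∎

We now compare the modified algorithm with an exactly invariant chain. Let $c=e^{-3/(2n)}$. Suppose we are given, for each complete $V\in\mathcal V_j$ and each $y$, a Markov kernel $R_{j,y}^V$ that preserves $\pi_{j+1}^{V+h_{j,y}+\phi_{j,y}}$.

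> **Algorithm 2** $\ \mathrm{Ideal}(j,x,V)$, for complete $V$ (used only in the analysis)
>
> 1. Draw $y\sim q_j(\cdot|x)$ and set $W=V+h_{j,y}+\phi_{j,y}$.
> 2. With probability $c$, carry out step 2 of Algorithm 1 with Ideal in place of Slide, and return $x'$. Otherwise return a draw from $R_{j,y}^V(x,\cdot)$.

By (8) and downward induction, its kernel $\mathsf I_j^V$ preserves $\pi_j^V$. It is a nested ASF, interrupted by moves that preserve the target.

**Proposition 4.3.** The kernels $R_{j,y}^V$ can be chosen so that
$$\mathrm{TV}\big(\rho_0(\mathsf S_1^g)^T,\ \rho_0(\mathsf I_1^g)^T\big)\le\varepsilon/6.$$

*Proof.* We first show that, for every $W\in\mathcal V_{j+1}$, the kernel $P_j^W$ is $\gamma_j$-reversible for $\pi_{j+1}^W$, where
$$\gamma_j=\tfrac23(4^{n-j}-1)\delta_j.$$
For $j=n$ the kernel is an exact draw from $\pi_{n+1}^W$, so the claim holds.

Assume the claim for $j$. Let $V\in\mathcal V_j$, $W=V+h_{j,y}$ and $\phi=\phi_{j,y}$. By Lemma 4.2, Proposition 3.3 applies to $P_j^W$ and $P_j^{W+\phi}$, with the measures $\pi_{j+1}^W$ and $\pi_{j+1}^{W+\phi}$. So, given $y$, steps 2 and 3 form a $(2\gamma_j+\delta_j)$-reversible kernel for $\pi_{j+1}^{W+\phi}$. By (8) and Lemma 3.2 b), $\mathsf S_j^V$ is $(2\gamma_j+\delta_j)$-reversible for $\pi_j^V$. For $j\ge2$,
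$$2\,\frac{\eta_{j-1}}{\eta_j}(2\gamma_j+\delta_j)=\gamma_{j-1}\le1,$$
so Lemma 3.2 a) gives the claim for $j-1$.

Now take $R_{j,y}^V$ from Proposition 3.3 b). Its error is $6\gamma_j+4\delta_j=4^{n-j+1}\delta_j$. Let $\epsilon_j$ be the supremum, over complete $V$, of the essential supremum in $x$ of $\mathrm{TV}(\mathsf S_j^V(x,\cdot),\mathsf I_j^V(x,\cdot))$.

Errors add under composition, by the identity $\mathsf S^m-\mathsf I^m=\sum_{k<m}\mathsf I^k(\mathsf S-\mathsf I)\mathsf S^{m-1-k}$. Null sets cause no difficulty, because $\mathsf I$ preserves a measure equivalent to Lebesgue measure. Hence
$$\epsilon_n\le4\delta_n,\qquad\epsilon_j\le4^{n-j+1}\delta_j+\frac{\eta_j}{\eta_{j+1}}\epsilon_{j+1}.$$
Since $\delta_j=\tau\eta_j$, this gives $\epsilon_1\le4^{n+1}\tau\eta_1/3$. Finally, $\rho_0$ has a density and $T\eta_1\le2\Theta$, so the total error is at most $T\epsilon_1\le\varepsilon/6$. ∎

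It remains to show that the ideal chain converges, even though its inner runs need not mix. Progress is made when anchors are discarded. The following inequality quantifies this. It is a variant of the two-scale argument of Grunewald et al. (2009) and is proved in Appendix B.

**Lemma 4.4.** Let $u=u(y_1,\dots,y_n)$ be a probability density with respect to $\Pi_n$. Let $D_j$ be the divergence of the $(x,y_1,\dots,y_j)$-marginal of $u\Pi_n$ from $\Pi_j$. If $D_n<\infty$, then
$$D_n\le KnC\sum_{j=1}^n\frac{D_j-D_{j-1}}{\eta_j}.$$

**Proposition 4.5.** For any choice of the kernels $R_{j,y}^V$, we have $\mathrm{TV}(\rho_0(\mathsf I_1^g)^T,\pi)\le\varepsilon/2$.

*Proof.* Run the ideal chain forever. Realize the geometric variables by coins: after each subcall, a call at level $j$ stops with probability $\eta_{j+1}/\eta_j$. The *schedule* consists of these coins and the coins of bias $c$. None of them depends on the states.

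Given the schedule, the chain applies a fixed sequence of operations to $x$ and the current anchors. It can append an anchor, discard the last anchor, apply a kernel $R$, or make a base draw. Each operation maps the relevant $\Pi_j$ to the relevant $\Pi_{j'}$, so the divergence from these measures never increases.

Let $\mathcal E_k$ be this divergence just after the $k$-th base draw. It depends only on the earlier part $\mathcal F_k$ of the schedule. At that moment the density with respect to $\Pi_n$ depends only on the anchors. Thus Lemma 4.4 applies, with $D_n=\mathcal E_k$.

Let $i$ be the smallest index such that the calls at levels $n,n-1,\dots,i$ all return immediately after this draw. Then $\mathbb P(i\le j\mid\mathcal F_k)=\eta_n/\eta_j$. The returns discard $y_i,\dots,y_n$, so
$$\mathcal E_{k+1}\le D_{i-1}=D_n-\sum_{j\ge i}(D_j-D_{j-1}).$$
Taking expectations and using Lemma 4.4, we obtain
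$$\mathbb E[\mathcal E_{k+1}\mid\mathcal F_k]\le\mathcal E_k-\eta_n\sum_j\frac{D_j-D_{j-1}}{\eta_j}\le(1-\lambda)\mathcal E_k,\qquad\lambda=\frac{\eta_n}{KnC}\le1.$$
By (7), $\mathbb E\mathcal E_k\le(2\bar D+1)e^{1-k\lambda}$.

Let $m_t$ be the number of base draws in the $t$-th top-level call. These variables are i.i.d. with mean $\bar m=c^n\eta_1/\eta_n=e^{-3/2}\eta_1/\eta_n$. Each is dominated by a geometric variable of mean $\eta_1/\eta_n$, so $\mathbb Em_t^2\le2(\eta_1/\eta_n)^2$. Put $k=\lceil T\bar m/2\rceil$. By Fact A.4, the first $T$ calls contain fewer than $k$ base draws with probability at most $e^{-T/400}$. For every other schedule, the output has divergence at most $\mathcal E_k$ from $\pi$.

We have $T\ge AB$ and $k\lambda\ge AB/(10K)$. Convexity of total variation and Jensen's inequality now give
$$\mathrm{TV}(\rho_0(\mathsf I_1^g)^T,\pi)\le e^{-AB/400}+\sqrt{(2\bar D+1)\,e^{1-AB/(10K)}}.$$
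This is at most $\varepsilon/2$ when $A$ is a large enough absolute constant. ∎

Combining the two propositions gives our main result.

**Theorem 4.6.** Assume (3) with $1/C\le\ell_1\le\dots\le\ell_n$, and let $\nu$ satisfy LSI or PI with constant $C$. Let $\bar D$ bound the KL or $\chi^2$ divergence of $\rho_0$ from $\nu$, respectively, and let $B=\log((2+\bar D)/\varepsilon)$. Then the law of the output $x_T$ is within total variation distance $\varepsilon$ of $\nu$. For every $j$, the expected number of queries to $f_j$ is
$$O\Big(n^3\,C\ell_j\,B\,\Big(n+\log\frac{C\ell_jB}\varepsilon\Big)^2\Big).\tag{10}$$
The expected number of calls to the RGO for $g$ obeys (10) with $j=n$.

*Proof.* The expected number of calls at level $j$ is $T\eta_1/\eta_j\le2\Theta/\eta_j$. Since $s_j=O(n+\log(C\ell_jB/\varepsilon))$, this gives the query bounds.

By Lemma 4.1 b), the original and modified algorithms can be coupled so that they differ with probability at most
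$$\sum_j\frac{2\Theta}{\eta_j}\cdot2\delta_j=4n\Theta\tau\le\varepsilon/16.$$
Adding the errors in Proposition 4.3, Proposition 4.5 and (7), the total is at most $\varepsilon(\frac1{16}+\frac16+\frac12+\frac1{16})<\varepsilon$. ∎

Under LSI, $B$ is logarithmic in the initial KL divergence. Under PI, $B$ is of the order of the initial Rényi divergence of order two plus $\log(1/\varepsilon)$, as in Liang and Chen (2023).

When $n$ is large, merging components of similar roughness removes the explicit powers of $n$.

**Corollary 4.7.** Let $g$ be convex. Let the $f_i$ satisfy (1), with the $\ell_i$ given by (2) and sorted increasingly. Put $\Lambda_j=(\sum_{i\le j}\sqrt{\ell_i})^2$. Under LSI or PI, error $\varepsilon$ is reached with
$$\tilde O\big((1+C\Lambda_j)B\big)$$
expected queries to $f_j$, for all $j$ at once. The hidden factor is polynomial in $\log(B/\varepsilon)$ and $\log(2+C\Lambda_n)$.

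*Proof.* Assign $j$ to the smallest integer $k\ge0$ with $C\Lambda_j\le2^k$. The sum of the components in group $k$ satisfies (3) with parameter $2^k/C$. There are at most $2+\log_2(1+C\Lambda_n)$ nonempty groups. Apply Theorem 4.6 to the group sums. ∎

Thus the roughest component is queried as often as in Fan, Yuan and Chen (2023), up to logarithms. Every other component is queried as if the rougher ones were absent.

**Remark 4.8.** Suppose an expensive potential $F$ has a cheap semi-smooth surrogate $\hat F$. Apply the theorem to the components $F-\hat F$ and $\hat F$. The number of evaluations of $F$ is then governed by the smoothness of the error $F-\hat F$ alone. The surrogate need not be convex or satisfy any functional inequality.

## 5 A lower bound for each component

Zhou and Suzuki (2026) proved a lower bound linear in the condition number for smooth potentials under LSI, by hiding mass in small spherical caps. We use the same principle in the plane to cover every Hölder exponent, at the price of logarithms.

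**Proposition 5.1.** Let $d\ge2$, $\alpha\in[0,1]$ and $\sigma\in(0,1/10)$. Put $L=K\sigma^{-1-\alpha}\log(1/\sigma)$, $C=K\log^2(1/\sigma)$ and $\rho_0=\mathcal N(0,I)$. There is a finite family of $L$-$\alpha$-semi-smooth functions $f_z$ with the following properties.

a) Each $\nu_z\propto e^{-f_z}\rho_0$ satisfies LSI with constant $C$, and $\rho_0\le9\nu_z$.

b) An algorithm that samples every $\nu_z$ to total variation error $1/10$ makes at least $\sigma^{-2}/K-1$ expected queries to $f_z$ for some $z$.

*Proof.* Appending independent Gaussian coordinates reduces the claim to $d=2$. Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on the unit disc and compactly supported in the open disc of radius $2$. Choose at least $\sigma^{-2}/K$ disjoint discs $\mathbb B_z=\mathbb B(z,2\sigma)$ inside the unit disc $\mathbb B$, and set
$$f_z(x)=-\log(4/\sigma^2)\,\psi\big((x-z)/\sigma\big).$$
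Semi-smoothness follows from
$$\|\nabla f_z(u)-\nabla f_z(v)\|\le K\sigma^{-1}\log(1/\sigma)\min\{1,\|u-v\|/\sigma\}.$$
Let $\mathcal U_z$ be the uniform law on $\mathbb B_z$. We have $\rho_0\le e^{-f_z}\rho_0\le\rho_0+8\,\mathcal U_z$ and $\int_{\mathbb B_z}e^{-f_z}d\rho_0\ge2e^{-1/2}>1$. Therefore
$$\rho_0\le9\nu_z,\qquad\nu_z\le\rho_0+8\,\mathcal U_z,\qquad\nu_z(\mathbb B_z)\ge1/2.$$

a) Let $\mathbb E_{\rho_0}v=0$ and $\mathbb E_{\rho_0}\|\nabla v\|^2=1$. The Gaussian PI and LSI give $\mathbb E_{\rho_0}v^2\le1$ and $\operatorname{Ent}_{\rho_0}(v^2)\le2$. With $p=4\log(1/\sigma)$, Hölder's inequality and Fact A.5 give
$$\mathbb E_{\mathcal U_z}v^4\le\sigma^{-8/p}\|v\|_{L^p(\mathbb B)}^4\le K\log^2(1/\sigma).$$
The function $\Phi(t)=t\log t-t+1$ satisfies $0\le\Phi(t)\le t^2+1$. Hence
$$\operatorname{Ent}_{\nu_z}(v^2)+2\,\mathbb E_{\nu_z}v^2\le\int\big(\Phi(v^2)+2v^2\big)\,d(\rho_0+8\,\mathcal U_z)\le K\log^2(1/\sigma).$$
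By Rothaus' inequality (Fact A.3), this bounds $\operatorname{Ent}_{\nu_z}((v+t)^2)$ for every $t\in\mathbb R$. Since $\mathbb E_{\nu_z}\|\nabla v\|^2\ge1/9$, the LSI follows.

b) Suppose the expected number of queries is at most $N$ for every $z$, and abort the algorithm if it exceeds $10N$ queries. On $f_z$, it still outputs a point of $\mathbb B_z$ with probability at least $3/10$. Its runs on $f_z$ and on the zero function agree until a query falls in $\mathbb B_z$. So, for every $z$, the run on the zero function queries or outputs a point of $\mathbb B_z$ with probability at least $3/10$. Summing over the disjoint discs gives $10N+1\ge\sigma^{-2}/K$. ∎

In this family, $CL^{2/(1+\alpha)}\le K\sigma^{-2}\log^4(1/\sigma)$. For fixed $n$ and constant accuracy, (10) is therefore optimal up to logarithms when $\alpha_j=0$, in every dimension $d\ge2$. The same holds for every $\alpha_j$ when $d\ge2$ is fixed. This remains true when all the other components are known in advance.

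## 6 Conclusions

Each component of a non-convex semi-smooth potential can be evaluated at its own rate, provided only that the full target satisfies LSI or PI. The proof combines a mixture decomposition for a Metropolis filter with a floor and a contraction estimate for the nested ASF that does not require the inner chains to mix.

Our guarantee is in total variation, and we have not extended it to KL or Rényi divergence. We also do not know whether the factor $d^{\alpha_j/(1+\alpha_j)}$ is needed for $\alpha_j>0$ when the other components are arbitrarily rough.

## References

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

Chen, F., Chewi, S., Lu, J., and Zhang, M. S. (2026). High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.

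Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

Christen, J. A., and Fox, C. (2005). Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.* 14.

Fan, J., Yuan, B., and Chen, Y. (2023). Improved dimension dependence of a proximal algorithm for sampling. *COLT*. arXiv:2302.10081.

Grunewald, N., Otto, F., Villani, C., and Westdickenberg, M. G. (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* 45.

Guo, W., Yuan, B., He, Y., Liang, J., Tao, M., and Chen, Y. (2026). Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.

Kutri, R., and Scheichl, R. (2026). Fast-mixing Markov chains without gradients. arXiv:2606.27564.

Lan, G. (2016). Gradient sliding for composite optimization. *Math. Program.* 159.

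Lee, Y. T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Liang, J., and Chen, Y. (2023). A proximal algorithm for sampling. *TMLR*. arXiv:2202.13975.

Liu, J. S. (2001). *Monte Carlo Strategies in Scientific Computing*. Springer.

Liu, L., and Chewi, S. (2026). A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.

Lykkegaard, M. B., Dodwell, T. J., Fox, C., Mingas, G., and Scheichl, R. (2023). Multilevel delayed acceptance MCMC. *SIAM/ASA J. Uncertain. Quantif.* 11.

Lyons, T. J., and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Mironov, I. (2017). Rényi differential privacy. *IEEE CSF*.

OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

Titsias, M. K., and Papaspiliopoulos, O. (2018). Auxiliary gradient-based sampling algorithms. *J. R. Stat. Soc. B* 80.

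Trudinger, N. S. (1967). On imbeddings into Orlicz spaces and some applications. *J. Math. Mech.* 17.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Y., Ouyang, Y., Zhang, Z., and Luo, Q. (2026). Universal and parameter-free gradient sliding for composite optimization. arXiv:2603.23492.

Zhou, H., and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

## A Technical results

We use the following standard facts.

**Fact A.1** (Vershynin, 2018, Sections 2.5–2.6). Suppose $\mathbb P(|X-x_0|>t)\le20e^{-t^2/\sigma^2}$ for some number $x_0$ and all $t>0$. Then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{K\sigma^2\lambda^2}$ for all $\lambda\in\mathbb R$.

**Fact A.2** (Bakry–Émery and Herbst; Bakry, Gentil and Ledoux, 2014, Chapter 5). Under an $a$-strongly log-concave law, a $G$-Lipschitz function $F$ satisfies
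$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2G^2/(2a)},\qquad\mathbb P(|F-\mathbb EF|>t)\le2e^{-at^2/(2G^2)}.$$

**Fact A.3** (Bakry, Gentil and Ledoux, 2014, Sections 4.2 and 5.1). Perturbing a potential by a function of oscillation $\omega$ multiplies its LSI and PI constants by at most $e^\omega$. Moreover, for any probability measure and any $t\in\mathbb R$, Rothaus' inequality holds:
$$\operatorname{Ent}((v+t)^2)\le\operatorname{Ent}(v^2)+2\,\mathbb Ev^2.$$

**Fact A.4.** Let $X_1,\dots,X_T$ be i.i.d. and nonnegative, with mean $\bar m$. Then
$$\mathbb P\Big(\sum_tX_t\le T\bar m/2\Big)\le\exp\Big(-\frac{T\bar m^2}{8\,\mathbb EX_1^2}\Big).$$
This is Chernoff's bound combined with $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

**Fact A.5** (Trudinger, 1967). On the unit disc $\mathbb B\subset\mathbb R^2$, we have $\|v\|_{L^p(\mathbb B)}\le K\sqrt p\,\|v\|_{H^1(\mathbb B)}$ for all $p\ge2$.

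## B Missing proofs

### B.1 Proof of Lemma 4.1

We drop the index $j$.

a) The choice of $\eta$ gives
$$\ell r/\sqrt d=5\sqrt\ell\,\sqrt{\eta\ell(1+s/d)}\le\sqrt\ell.$$
By (3), $\Delta_y$ is $2\sqrt\ell$-Lipschitz on $\mathbb B(y,r)$. The claim follows because the projection is non-expansive and has bounded range.

b) Put $t=\|x-y\|$. The function $\Delta_y-\phi_y$ vanishes for $t\le r$. For $t>r\ge\sqrt\eta$, its gradient has norm at most $3\sqrt\ell+\ell t\le t/(2\eta)$ almost everywhere, since $\eta\ell\le1/100$. Hence
$$|\Delta_y(x)-\phi_y(x)|\le t^2/(4\eta).\tag{11}$$
Let $\zeta=(y-x)/\sqrt\eta$. When $\zeta$ is standard Gaussian,
$$\mathbb E\big[e^{3\|\zeta\|^2/8};\ \|\zeta\|^2>25(d+s)\big]\le e^{-25(d+s)/16}\,\mathbb Ee^{7\|\zeta\|^2/16}=e^{-25(d+s)/16}\,8^{d/2}\le\delta.\tag{12}$$
Thus $w(x,\cdot)$ and the Gaussian density agree on $\mathbb B(x,r)$, and each has mass at most $\delta$ outside it. This gives $|Z-1|\le\delta$. The common mass of $q(\cdot|x)$ and the Gaussian is at least $(1-\delta)/(1+\delta)\ge1-2\delta$.

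c) Let $\hat\zeta=\sqrt\eta\,\nabla_x\log w$. Then $\hat\zeta=\zeta$ for $t<r$, and $\|\hat\zeta\|\le2\|\zeta\|$ almost everywhere. For a unit vector $\theta$, (11) and (12) give
$$\mathbb E_qe^{\langle\theta,\hat\zeta\rangle^2/32}\le\frac{\sqrt{16/15}+\delta}{1-\delta}\le2.$$
Also, $\|\nabla_xw\|$ is bounded by a constant multiple of $te^{-t^2/(4\eta)}$. By Fubini's theorem, the integral of $w$ against any bounded function of $y$ is Lipschitz in $x$ and can be differentiated under the integral sign almost everywhere. In particular, $\sqrt\eta\,\xi=\hat\zeta-\mathbb E_q\hat\zeta$. Markov's inequality and Fact A.1 complete the proof. ∎

### B.2 Proof of Lemma 4.4

All expectations are under $\Pi_n$. Put $u_j=\mathbb E[u\mid x,y_1,\dots,y_j]$. Then $D_j=\operatorname{Ent}(u_j)$ in the LSI case and $D_j=\operatorname{Var}(u_j)$ in the PI case. In this form the inequality is homogeneous, so we may drop the normalization of $u$.

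We may also assume that $u$ is bounded away from $0$ and $\infty$. Indeed, the conditional expectations of the truncations $(u\wedge k)\vee k^{-1}$ converge to $u_j$ and are at most $u_j+1$. So each $D_j$ passes to the limit by dominated convergence.

Since $u$ does not depend on $x$, we have $u_0(x)=\int u(y)\prod_jq_j(y_j|x)\,dy$. Differentiating as in B.1 gives, almost everywhere,
$$\nabla u_0(x)=\sum_j\mathbb E[u\,\xi_j\mid x]=\sum_j\mathbb E[u_j\xi_j\mid x].\tag{13}$$
Let $\mathbb E_j$, $\operatorname{Ent}_j$ and $\operatorname{Var}_j$ refer to $y_j\sim q_j(\cdot|x)$, with $x,y_1,\dots,y_{j-1}$ fixed. Note that $\mathbb E_ju_j=u_{j-1}$.

*LSI case.* The variational formula for entropy and Lemma 4.1 c) give, for every $\theta$,
$$\langle\theta,\mathbb E_j[u_j\xi_j]\rangle\le\operatorname{Ent}_j(u_j)+u_{j-1}\frac{K\|\theta\|^2}{2\eta_j}.$$
Optimizing over $\theta$ yields $\|\mathbb E_j[u_j\xi_j]\|^2\le(2K/\eta_j)\,u_{j-1}\operatorname{Ent}_j(u_j)$. By Cauchy–Schwarz,
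$$\|\mathbb E[u_j\xi_j\mid x]\|^2\le\frac{2K}{\eta_j}\,u_0(x)\,\mathbb E[\operatorname{Ent}_j(u_j)\mid x].$$
We also have $\mathbb E\operatorname{Ent}_j(u_j)=D_j-D_{j-1}$. The LSI for $\pi$ and (13) therefore give
$$D_0\le C\,\mathbb E\frac{\|\nabla u_0\|^2}{u_0}\le2KnC\sum_j\frac{D_j-D_{j-1}}{\eta_j}.\tag{14}$$

*PI case.* By Lemma 4.1 c), $\xi_j$ has conditional mean zero and conditional covariance at most $(K/\eta_j)I$. Hence $\|\mathbb E_j[u_j\xi_j]\|^2\le(K/\eta_j)\operatorname{Var}_j(u_j)$. We also have $\mathbb E\operatorname{Var}_j(u_j)=D_j-D_{j-1}$. The PI for $\pi$, (13) and Jensen's inequality give the same bound on $D_0$ as in (14).

In both cases, add $D_n-D_0=\sum_j(D_j-D_{j-1})$ and use $\eta_j\le C$ to conclude. ∎
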